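\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Control sets of singular one-input linear systems on a homogeneous space of the Heisenberg group -- A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Duman and Kizil determined the control sets of the singular one-input linear control systems on the quotient $(\R\mathbf{e}_1\times\{0\})\backslash\HB\simeq\R^2$ of the Heisenberg group $\HB$. They assume the Lie algebra rank condition and a compact control interval with $0$ in its interior. Under the same assumptions, we give a short, self-contained proof of their main theorem and of the rest of their classification. Invariance in the main theorem follows from one differential identity. All the controllability statements follow from the intermediate value theorem, applied to one family of controls with at most two switchings.

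The proof also yields a small correction. When the drift has a positive eigenvalue, one-point control sets can occur on the boundary of the open control set, so uniqueness has to be understood among control sets with nonempty interior. We list all these exceptional points.
\end{abstract}

\noindent{\bf Keywords:} Control sets, linear control systems, Heisenberg group

\noindent{\bf Mathematics Subject Classification (2020):} 93B05, 93B03, 93C10.

\section{Introduction}

Linear control systems (LCSs) were carried from Euclidean spaces to matrix groups by L. Markus \cite{Markus}, and to connected Lie groups by V. Ayala and J. Tirao \cite{AT}. Homogeneous spaces entered the subject through the equivalence theorem of P. Jouan \cite{Jouan}, which represents a large class of control-affine systems as LCSs on such spaces. A basic problem for all these systems is to find their control sets, that is, the maximal sets of approximate controllability \cite{CK}.

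For the three-dimensional Heisenberg group $\HB$, A. Da Silva, O. Duman and E. Kizil listed the LCSs on the homogeneous spaces in \cite{DKD}. In \cite{DDK} they described the control sets of the singular one-input systems on $(\R\mathbf{e}_1\times\{0\})\backslash\HB\simeq\R^2$ that satisfy the Lie algebra rank condition. Those among them that are linear in the Euclidean sense are also treated in \cite[Theorems 3.1 and 3.3]{ADR}. Later work covers singular systems on $\HB$ itself \cite{DDR} and uniqueness of control sets with nonempty interior on a class of Lie groups \cite{DS}.

The main result of \cite{DDK}, its Theorem 3.3, concerns the system
$$\dot s=\omega,\qquad \dot t=\lambda t+\omega(c+as),\qquad \omega\in[\omega^-,\omega^+],$$
where $\omega^-<0<\omega^+$, $\lambda\neq0$ and $(a,c)\neq(0,0)$. It identifies the control set as the region between two explicit curves, closed for $\lambda<0$ and open for $\lambda>0$. For $a\neq0$, the only proof known to us is the original one. It establishes invariance at the lower and at the upper curve by two different arguments, constructs periodic orbits through two wedges, and then connects the rest of the region to the wedges in both directions. The case $a=0$ and three further families of singular systems each receive a proof of their own.

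In the present proof, identity (\ref{key}) below gives invariance at both curves, for all $a$ and both signs of $\lambda$. For controllability, we move the first coordinate to a value $\sigma$, hold it there for a time $T$, and move it on to its target. The endpoints fill a vertical interval. For $\lambda<0$ the same identity shows that this interval comes arbitrarily close to both curves, and time reversal settles $\lambda>0$. No intersections of trajectories have to be located, and the region need not be subdivided. The same controls handle the remaining singular systems. We use no theorem from control theory.

One point of the original statement has to be amended. For $\lambda>0$ and $a\neq0$, the equilibrium $(-c/a,0)$ is a second control set. The uniqueness asserted in \cite[Theorem 3.3]{DDK} therefore holds in that case only among control sets with nonempty interior. Theorems \ref{main} and \ref{rest} list all the control sets, with or without interior.

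Several ingredients are borrowed. The boundary curves are those of \cite{DDK}, which also contains the special case of (\ref{key}) for a straight trajectory and its own constant control. Holding one coordinate fixed while the other evolves is a device used in \cite{DDK,ADR,DDR}, and monotone functions are used to rule out control sets in \cite{DR,DDK}. Bounding planar reachable sets by trajectories of the extreme controls is classical (see \cite{Davydov}), as is straightening the control vector field. Our contribution is the short argument that combines them.

Section \ref{prelim} fixes the notation and puts the systems in a normal form. Section \ref{sets} proves the main theorem and then the remaining cases.

\section{Preliminaries}\label{prelim}

This section contains the definitions, a lemma on monotone functions, and a change of coordinates.

\subsection{Control-affine systems}

Fix $\Omega=[\omega^-,\omega^+]$ with $\omega^-<0<\omega^+$. We consider systems
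$$\dot\vv=f_0(\vv)+\omega f_1(\vv),\qquad\vv\in\R^2,$$
whose controls $\omega$ are piecewise constant with values in $\Omega$. Time is denoted by $\tau$, and the solution starting at $\vv$ by $\varphi(\tau,\vv,\omega)$. For the systems below it exists for all $\tau$. The positive orbit $\OC^+(\vv)$ consists of all the points $\varphi(\tau,\vv,\omega)$ with $\tau\geq0$. A set is \emph{positively invariant} if it contains the positive orbits of its points, and the system is \emph{controllable} if every positive orbit is $\R^2$. The \emph{Lie algebra rank condition} (LARC) asks that $f_0$, $f_1$ and their iterated brackets span $\R^2$ at each point.

\begin{definition}\label{def}
A nonempty set $P$ is a precontrol set if, for each $\vv\in P$,
\begin{enumerate}
\item some trajectory starting at $\vv$ stays in $P$ for all $\tau\geq0$;
\item $P\subset\overline{\OC^+(\vv)}$.
\end{enumerate}
A control set is a precontrol set that is maximal under inclusion.
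\end{definition}

This is the notion of control set used in \cite{DDK}. If every precontrol set lies in a member of some family of pairwise disjoint precontrol sets, then the members of that family are exactly the control sets. We always identify control sets in this way, with the help of the next lemma.

\begin{lemma}\label{mono}
Let $K$ be closed and positively invariant. Let $W:K\to\R$ be continuous, and either nondecreasing along all trajectories in $K$ or nonincreasing along all of them. If a precontrol set $P$ meets $K$, then $P\subset K$ and $W$ is constant on $P$. In particular, each point of $P$ starts a trajectory along which $W$ is constant.
\end{lemma}

\begin{proof}
Say that $W$ is nondecreasing. For every $\vv\in P\cap K$ we have $P\subset\overline{\OC^+(\vv)}\subset\{\mathbf{w}\in K:W(\mathbf{w})\geq W(\vv)\}$. Hence $P\subset K$, and every point of $P$ minimizes $W$ on $P$.
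\end{proof}

\subsection{LCSs on the homogeneous space $(\R\mathbf{e}_1\times\{0\})\backslash\HB$}

In the coordinates of \cite{DKD,DDK}, the one-input LCSs on this space are
$$(\Sigma_{1,0}):\qquad\left\{\begin{array}{l}
\dot s=\beta s+\omega b\\
\dot t=(\lambda+\beta)t+\frac12\alpha s^2+\gamma s+\omega(c+as)
\end{array}\right.$$
with real parameters. We take these equations as our starting point, and we do not need the restriction $\alpha\gamma=0$ made in those papers. The system is called \emph{singular} if $\beta(\lambda+\beta)=0$. Put
$$q(x)=q_1x+q_2x^2,\qquad q_1=b\gamma+c\lambda,\qquad q_2=\tfrac{b}{2}\bigl(b\alpha+a(\lambda-\beta)\bigr).$$
The criterion for the LARC in the following statement is \cite[Proposition 2.13]{DDK}.

\begin{proposition}\label{normal}
The system $\Sigma_{1,0}$ satisfies the LARC if and only if $b\neq0$ and $q\not\equiv0$. Whenever $b\neq0$, the coordinates $x=s/b$, $y=t-(cs+\frac12as^2)/b$ transform it into
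\begin{equation}\label{nf}
\dot x=\beta x+\omega,\qquad\dot y=(\lambda+\beta)y+q(x).
\end{equation}
\end{proposition}

\begin{proof}
Equation (\ref{nf}) is obtained by substituting in $\dot y=\dot t-(c+as)\dot s/b$. If $b=0$, both vector fields are tangent to the line $s=0$. If $b\neq0$ and $q\equiv0$, both are tangent to $y=0$. In either case the LARC fails. Otherwise $q'$ and $q''$ have no common zero, so the fields
$$f_1=\partial_x,\qquad[f_1,f_0]=\beta\partial_x+q'\partial_y,\qquad[f_1,[f_1,f_0]]=q''\partial_y$$
span $\R^2$ everywhere.
\end{proof}

\section{Controllability and control sets of singular systems}\label{sets}

From now on $\Sigma_{1,0}$ is singular and satisfies the LARC. Either $\beta=0$ and $\lambda\neq0$, or $\lambda+\beta=0$. We first describe the controls used in both cases. Let
$$I=\{x\in\R:\beta x+\omega^-<0<\beta x+\omega^+\}.$$
This is an open interval containing $0$, and $I=\R$ if $\beta=0$. In (\ref{nf}), the coordinate $x$ can be moved from any $p\in I$ to any $p'\in I$, by the control $\omega^+$ if $p'\geq p$ and by $\omega^-$ if $p'\leq p$. The time needed is $\int_p^{p'}dx/(\beta x+\omega^\pm)$. It is continuous in $(p,p')$, and it vanishes at $p=p'$, where the choice of control changes.

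Fix an initial point with $x\in I$ and a target value $x_1\in I$. For $\sigma\in I$ and $T\geq0$, the \emph{three-step control} acts as follows:
\begin{enumerate}
\item[(i)] move $x$ to $\sigma$, as above;
\item[(ii)] hold $x=\sigma$ for time $T$, with $\omega=-\beta\sigma$;
\item[(iii)] move $x$ to $x_1$, as above.
\end{enumerate}
The endpoint depends continuously on $(\sigma,T)$, which ranges over a connected set. Hence \emph{the endpoints of the three-step controls form an interval in the line $x=x_1$.}

\subsection{The case $\beta=0$, $\lambda\neq0$.}

Take $x$ and $y+q(x)/\lambda$ as coordinates. To match \cite{DDK}, in this subsection we call them $s$ and $t$ again, and we write $c+as$ for $q'(s)/\lambda$. The system becomes
\begin{equation}\label{sys}
\dot s=\omega,\qquad\dot t=\lambda t+\omega(c+as),\qquad(a,c)\neq(0,0).
\end{equation}
Replacing $t$ by $-t$ if necessary, we may assume that $a\geq0$.

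For $u\in\{\omega^-,\omega^+\}$, call a function $g:\R\to\R$ a \emph{$u$-curve} if its graph is a trajectory for the constant control $u$, that is, if $ug'=\lambda g+u(c+as)$. Then $c+as-g'=-\lambda g/u$. Consequently, along a trajectory with an \emph{arbitrary} control $\omega$,
\begin{equation}\label{key}
\frac{d}{d\tau}\Bigl[\rme^{-\lambda\tau}\bigl(t-g(s)\bigr)\Bigr]
=\lambda\,\rme^{-\lambda\tau}\Bigl(1-\frac{\omega}{u}\Bigr)g(s).
\end{equation}
Here $1-\omega/u\geq0$, because $u$ is an endpoint of $\Omega$ and $\omega^-<0<\omega^+$.

We need two kinds of $u$-curves. The first is the line
$$\ell_u(s)=-\frac{u}{\lambda}(c+as)-\frac{au^2}{\lambda^2}.$$
The second, defined for $a>0$, passes through $\vv_a=(s_a,0)$, where $s_a=-c/a$:
$$k_u(s)=\frac{au^2}{\lambda^2}(\rme^{z}-z-1),\qquad z=\frac{\lambda(s-s_a)}{u}.$$
Set $g_-=\min\{\ell_{\omega^-},\ell_{\omega^+}\}$ and
$$g_+(s)=\left\{\begin{array}{ll}
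\max\{\ell_{\omega^-}(s),\ell_{\omega^+}(s)\}&\mbox{if }a=0,\\[2pt]
k_u(s),\mbox{ with $u$ chosen so that }z\leq0,&\mbox{if }a>0.
\end{array}\right.$$
Each of $g_\pm$ is continuous and consists of at most two pieces of $u$-curves. Since $\omega^-$ and $\omega^+$ have opposite signs, and $\rme^z>1+z$ for $z\neq0$,
\begin{equation}\label{signs}
g_-<0\leq g_+,\qquad\mbox{and}\qquad g_+(s)=0\iff a>0\mbox{ and }s=s_a.
\end{equation}
The two graphs cut the plane into the open regions
$$\CC^-=\{t<g_-(s)\},\qquad D=\{g_-(s)<t<g_+(s)\},\qquad\CC^+=\{t>g_+(s)\}.$$

\begin{lemma}\label{core}
The system (\ref{sys}) has the following properties.
\begin{itemize}
\item[(1)] Along every trajectory, $\rme^{-\lambda\tau}(t-g_+(s))$ and $\rme^{-\lambda\tau}(g_-(s)-t)$ are nonincreasing if $\lambda<0$ and nondecreasing if $\lambda>0$.
\item[(2)] If $\lambda<0$, every point of $\R^2$ can be steered to every point of $D$. If $\lambda>0$, every point of $D$ can be steered to every point of $\R^2$. Two switchings suffice.
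\end{itemize}
\end{lemma}

\begin{proof}
(1) Since $s$ is piecewise affine in $\tau$, a bounded time interval splits into finitely many intervals on each of which $g_\pm$ is given by a single $u$-curve. There, by (\ref{key}) and (\ref{signs}), the two derivatives are $\lambda\rme^{-\lambda\tau}(1-\omega/u)|g_\pm(s)|$.

(2) Let $\lambda<0$, and fix an initial point and $s_1\in\R$. The three-step controls end at points $(s_1,h(\sigma,T))$, and the values of $h$ form an interval $J$. It suffices to show that $g_-(s_1)$ and $g_+(s_1)$ belong to $\overline J$.

Let $g$ be a $u$-curve, let $\rho\geq0$, and take $\sigma=s_1-u\rho$. Step (ii) multiplies $t$ by $\rme^{\lambda T}$, which tends to $0$ as $T\to\infty$. Step (iii) uses the control $u$ for time $\rho$, so by (\ref{key}) it multiplies $t-g(s)$ by $\rme^{\lambda\rho}$. Therefore
$$g(s_1)-\rme^{\lambda\rho}g(s_1-u\rho)=\lim_{T\to\infty}h(\sigma,T)\in\overline J.$$
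For $g=\ell_u$, letting $\rho\to\infty$ gives $\ell_u(s_1)\in\overline J$. If $a>0$ and $g=k_u$ is the curve defining $g_+(s_1)$, then $\rho=(s_1-s_a)/u$ is nonnegative, and $k_u(s_a)=0$ gives $k_u(s_1)\in\overline J$. This proves the claim for $\lambda<0$.

Reversing time replaces $(\lambda,\Omega)$ by $(-\lambda,-\Omega)$ in (\ref{sys}). This leaves $D$ unchanged, since $\lambda$ and $u$ enter its definition only through $u/\lambda$. The claim for $\lambda>0$ follows.
\end{proof}

\bigskip

The main theorem now follows from Lemmas \ref{mono} and \ref{core}.

\begin{theorem}\label{main}
Let $\lambda\neq0$, $a\geq0$ and $(a,c)\neq(0,0)$. The system (\ref{sys}) has exactly one control set $\CC$ with nonempty interior. It is the closed set $\overline D$ if $\lambda<0$ and the open set $D$ if $\lambda>0$. In particular,
\begin{itemize}
\item[(1)] if $a=0$, then $\overline\CC=\R\times\bigl(-\frac{c}{\lambda}\Omega\bigr)$;
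\item[(2)] if $a>0$, then $\overline\CC=\R^2\setminus(\CC^+\cup\CC^-)$.
\end{itemize}
If $\lambda>0$ and $a>0$, there is exactly one more control set, namely $\{\vv_a\}$. In all other cases $\CC$ is the only control set.
\end{theorem}

\begin{proof}
Let $\lambda<0$. By Lemma \ref{core}(1), the function $W=\max\{0,\,t-g_+(s),\,g_-(s)-t\}$ satisfies
$$W(\varphi(\tau,\vv,\omega))\leq\rme^{\lambda\tau}W(\vv),\qquad\tau\geq0.$$
Its zero set $\overline D$ is thus positively invariant, and by Lemma \ref{core}(2) it is a precontrol set. Moreover, $W$ is nonincreasing along trajectories, and it is constant along one only if it vanishes there. By Lemma \ref{mono} with $K=\R^2$, every precontrol set lies in $\overline D$.

Let $\lambda>0$. The complement of $D$ is the union of the closed sets $K_+=\{t\geq g_+(s)\}$ and $K_-=\{t\leq g_-(s)\}$, which are positively invariant by Lemma \ref{core}(1). By Lemma \ref{core}(2), each point of $D$ can be steered to every other one, and the trajectory cannot enter $K_\pm$ on the way. In particular it can be steered to a point $(s,0)\in D$, and kept there with $\omega=0$. So $D$ is a precontrol set.

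The function $W=t-cs-\frac12as^2$ satisfies $\dot W=\lambda t$, and by (\ref{signs}) we have $t\geq0$ on $K_+$ and $t<0$ on $K_-$. By Lemma \ref{mono}, a precontrol set that meets $K_+\cup K_-$ lies in $(K_+\cup K_-)\cap\{t=0\}$. This set is empty if $a=0$. If $a>0$ it is $\{\vv_a\}$, which is a precontrol set because $\vv_a$ is an equilibrium for $\omega=0$.
\end{proof}

\begin{remark}
For $\lambda<0$, Theorem \ref{main} is exactly \cite[Theorem 3.3]{DDK}. Indeed, the function $F_u$ used there equals $\lambda^2(t-\ell_u(s))$, and for $a>0$ the graph of $g_+$ consists of the two forward trajectories from $\vv_a$ with controls $\omega^\pm$. In \cite{DDK} the regions $\CC^\pm$ are introduced under the assumption $\lambda<0$, and the other sign is left to analogy. For $\lambda>0$ and $a>0$, the region $\CC^+$ is bounded by the two backward trajectories from $\vv_a$. The additional control set $\{\vv_a\}$ arises because Definition \ref{def} is not symmetric under time reversal.
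\end{remark}

\subsection{The case $\lambda+\beta=0$.}

Here the normal form (\ref{nf}) reads
\begin{equation}\label{sys0}
\dot x=\beta x+\omega,\qquad\dot y=q(x)=q_1x+q_2x^2,\qquad(q_1,q_2)\neq(0,0).
\end{equation}

\begin{theorem}\label{rest}
The control sets of (\ref{sys0}) are as follows.
\begin{itemize}
\item[(1)] If $q_1=0$, they are the singletons $\{(0,y)\}$, $y\in\R$.
\item[(2)] If $q_1\neq0$ and $\beta=0$, the system is controllable, and $\R^2$ is the only control set.
\item[(3)] If $q_1\neq0$ and $\beta<0$, the only control set is $\overline I\times\R$.
\item[(4)] If $q_1\neq0$ and $\beta>0$, they are $I\times\R$ and the singletons $\{(p,y)\}$ with $p\in\partial I$, $q(p)=0$ and $y\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Since $\dot y=q_2x^2$, Lemma \ref{mono} applies with $K=\R^2$ and $W=y$. It shows that on any precontrol set $y$ is constant and $x=0$. Conversely, each point $(0,y)$ is an equilibrium for $\omega=0$.

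(2) Let $q_1\neq0$, with $\beta$ arbitrary for the moment. A three-step control ends at height $h(\sigma,T)=h(\sigma,0)+Tq(\sigma)$. As $q$ changes sign at $0\in I$, the interval of values of $h$ is all of $\R$. Thus every point of $I\times\R$ can be steered to every other one. For $\beta=0$ this is (2). Since $x$ can be held constant, $I\times\R$ is a precontrol set for every $\beta$.

For the last two items, let $p$ be an endpoint of $I$, and put $d=\pm(x-p)$ with the sign that makes $d<0$ on $I$. We have $\dot x=\beta(x-\xi)$ with $\xi=-\omega/\beta\in\overline I$. Hence $\dot d\leq\beta d$ if $\beta<0$, and $\dot d\geq\beta d$ if $\beta>0$.

(3) The function $W=\max\{0,d\}$ decays at least like $\rme^{\beta\tau}$. By Lemma \ref{mono}, applied at both endpoints, every precontrol set lies in $\overline I\times\R$. This strip is itself a precontrol set: the control $-\beta p$ holds $x$ at $p$, and the control $0$ moves $x$ from $p$ into $I$.

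(4) The half-plane $K=\{d\geq0\}$ is positively invariant. Since $q$ has degree at most two, there is $N>0$ with $N\beta(d+d^2)\geq d+|q(x)-q(p)|$ on $K$. Choose $\varepsilon=\pm1$ with $\varepsilon q(p)=|q(p)|$, and put $W=\varepsilon y+N(d+d^2)$. On $K$,
$$\dot W\geq\varepsilon q(x)+N\beta(d+d^2)\geq|q(p)|+d.$$
By Lemma \ref{mono}, a precontrol set can meet $K$ only if $q(p)=0$, and then $d=0$ and $W$ is constant on it. It is therefore a singleton $\{(p,y)\}$. Conversely, if $q(p)=0$, each point $(p,y)$ is an equilibrium for $\omega=-\beta p$. A precontrol set that meets neither of the two half-planes lies in $I\times\R$.
\end{proof}

\begin{remark}
Theorem \ref{rest} contains the remaining classification results of \cite{DDK}. Proposition 3.1 there has $\alpha=\beta=\lambda=0$ and $q_1=b\gamma\neq0$, so it is item (2). Proposition 3.5 there has $\beta=\lambda=\gamma=0$, so it falls under item (1). Theorem 3.4 there concerns $\dot s=\beta(s-\omega)$, $\dot t=(a\omega+\gamma)s$ with $\beta<0$. For this system $q_1=-\beta\gamma$ and $s=-\beta x$, so $\overline I\times\R$ is the strip $\Omega\times\R$ in the coordinates $(s,t)$, and the theorem follows from items (1) and (3). Item (4) describes what changes when $\beta>0$.
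\end{remark}

\end{document}
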